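# A Note on Two Hard Cases for the Conjugate Gradient Method via Parseval's Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** R.-C. Li obtained exact formulas and two-sided bounds for the CG and MINRES residuals of two $n\times n$ tridiagonal systems, Frank's example and the one-dimensional model problem. The setting is exact arithmetic, steps $k<n$, and right-hand sides whose suitably scaled eigenvector components have equal modulus. We derive both formulas from one short lemma, proved by Parseval's identity on a regular polygon and the Cauchy–Schwarz inequality. We also give direct proofs of Li's general estimates and of his sine-weighted formula. Two printed statements need correction: a lower bound for the model problem at odd $k$, and a conjugation in the general formula for complex data.

## 1 Introduction

Frank [1] reported in 1960 that Richardson's method converges very slowly on a certain positive definite tridiagonal system. The same matrix is difficult for the conjugate gradient method (CG) and the minimal residual method (MINRES). So is the second difference matrix, known as the model problem. The classical estimate of Meinardus [4] cannot establish this difficulty, because it only bounds the residual from above.

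Naiman, Babuška, and Elman [5] found exact CG errors for the model problem with three special right-hand sides; see Liesen and Tichý [3] for a related study of worst cases. Li [2] treated both matrices. His main results, Theorems 3.1 and 4.1 of [2], give the exact residuals together with lower and upper bounds. His proof factors a Vandermonde matrix and invokes a formula for least squares residuals. Then, separately for each example, it evaluates a trigonometric sum, computes a Gram matrix entry by entry, and inverts that matrix by the Sherman–Morrison or Woodbury formula. We know of no other proof for Frank's example.

This note replaces those steps, for both examples at once, by Lemma 3.1. Under the substitution $\lambda=2-z-z^{-1}$, each spectrum becomes the set of nonreal vertices of a regular polygon. Parseval's identity sums the squared residual polynomial over all the vertices. The real vertices, which must be subtracted, see only the sums of the even and of the odd coefficients. The Cauchy–Schwarz inequality then gives the minimum.

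The tools are classical. Passing to a periodic grid is the standard device behind the discrete cosine transforms [6], and orthogonal polynomials on Chebyshev grids and on polygons with a vertex removed are studied by Zhedanov [8, 9]. Trigonometric minimization for the model problem goes back to [5], and the even and odd indices already appear in Li's Gram matrix [2, Lemma 4.2]. Our contribution is the short common argument, which relies on no result from these papers.

Section 2 states the residual problem in terms of polynomials and proves Li's general estimates. Section 3 proves the lemma and settles Frank's example, and Section 4 settles the model problem. Section 5 contains concluding remarks. Theorems are numbered as in [2].

**Notation.** Throughout, $0\le k\le n-1$, arithmetic is exact, $b\neq0$, and the initial guess is zero. $\mathcal P_k$ is the set of complex polynomials $p$ of degree at most $k$ with $p(0)=1$. The superscript $*$ denotes the conjugate transpose. For Hermitian matrices, $X\le Y$ means that $Y-X$ is positive semidefinite.

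## 2 CG and MINRES residuals as polynomial minima

Let $A=U\Lambda U^*$ with $U$ unitary and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. At step $k$, both methods attain

$$
\rho_k=\min_{x\in\mathcal K_k}\frac{\|b-Ax\|}{\|b\|},\qquad \mathcal K_k=\operatorname{span}\{b,Ab,\dots,A^{k-1}b\}.
$$

For MINRES the norm is Euclidean, and we put $g=U^*b$. For CG, $A$ is positive definite, $\|r\|^2=r^*A^{-1}r$, and we put $g=\Lambda^{-1/2}U^*b$. The possible residuals are the vectors $p(A)b$ with $p\in\mathcal P_k$, and in both cases

$$
\|p(A)b\|^2=\sum_{j=1}^n|g_j|^2|p(\lambda_j)|^2. \tag{2.1}
$$

For positive weights $w=(w_1,\dots,w_n)$, define

$$
M_k(w)=\min_{p\in\mathcal P_k}\sum_{j=1}^n w_j|p(\lambda_j)|^2,\qquad M_k=M_k(1,\dots,1).
$$

By (2.1),

$$
\rho_k=\sqrt{M_k/n}\qquad\text{if } |g_1|=\dots=|g_n|. \tag{2.2}
$$

Li writes $\sqrt{M_k(w)}$ as $\min_{|u_{(1)}|=1}\|\operatorname{diag}(w)^{1/2}V_{k+1,n}^Tu\|_2$, where $V_{k+1,n}$ is the Vandermonde matrix of the $\lambda_j$. This is the same number, since $V_{k+1,n}^Tu$ lists the values of the polynomial with coefficient vector $u$, and a factor of modulus one is immaterial.

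The two theorems below make up Li's general framework. They are not needed for the formulas of Sections 3 and 4. The first is the classical extremal property of kernel polynomials [7, §3.1], written in an arbitrary basis.

**Theorem 2.1.** *Let $p_m$ have degree $m$ for $0\le m\le k$, and let $\omega\ne0$ and $\tau$ be complex numbers. Set*

$$
v(\lambda)=\big(p_0(\lambda/\omega+\tau),\dots,p_k(\lambda/\omega+\tau)\big)^T,\qquad y=v(0),\qquad \Upsilon=\sum_{j=1}^n w_j\,v(\lambda_j)v(\lambda_j)^*.
$$

*If $\Upsilon$ is nonsingular, then $M_k(w)=1/(y^*\Upsilon^{-1}y)$. If $\gamma D^{-1}\le\Upsilon\le\Gamma D^{-1}$, where $0<\gamma\le\Gamma$ and $D=\operatorname{diag}(d_0,\dots,d_k)$ is positive definite, then*

$$
\frac{\gamma}{\Phi}\le M_k(w)\le\frac{\Gamma}{\Phi},\qquad \Phi=y^*Dy=\sum_{m=0}^k d_m|p_m(\tau)|^2 .
$$

*Proof.* The entries of $v$ form a basis of the polynomials of degree at most $k$. Writing $p=u^*v$ shows that $M_k(w)$ is the minimum of $u^*\Upsilon u$ subject to $u^*y=1$. For positive definite $H$, the Cauchy–Schwarz inequality gives $1=|u^*y|^2\le(u^*Hu)(y^*H^{-1}y)$, with equality when $u$ is proportional to $H^{-1}y$. So the constrained minimum of $u^*Hu$ is $1/(y^*H^{-1}y)$. Apply this to $H=\Upsilon$, $\gamma D^{-1}$, and $\Gamma D^{-1}$. ∎

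**Theorem 2.2.** *For either method and any positive weights $w$,*

$$
\Big(\min_j\frac{|g_j|}{\sqrt{w_j}}\Big)\frac{\sqrt{M_k(w)}}{\|g\|_2}\le\rho_k\le\Big(\max_j\frac{|g_j|}{\sqrt{w_j}}\Big)\frac{\sqrt{M_k(w)}}{\|g\|_2}.
$$

*Both inequalities are equalities if $|g_j|^2=w_j$ for all $j$. Under the hypotheses of Theorem 2.1, $M_k(w)$ may be replaced by $1/(y^*\Upsilon^{-1}y)$, or by $\gamma/\Phi$ in the lower bound and $\Gamma/\Phi$ in the upper bound.*

*Proof.* Compare (2.1) term by term with $\sum_jw_j|p(\lambda_j)|^2$, minimize over $p$, and use Theorem 2.1. ∎

**Remark 2.1.** Formulas (2.24) and (2.26) of [2] have $\bar y$ in place of $y$, because the bar on $\Upsilon$ in (2.21) there is dropped. This matters only for complex data. For instance, take $n=2$, $k=1$, $\lambda_j=j$, $w_j=1$, $p_m(t)=t^m$, $\omega=1$, and $\tau=\mathrm i$. The minimum is $1/5$, whereas $\bar y$ gives $1/13$.

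## 3 Frank's example

Frank's matrix and its eigenvalues are

$$
A=\begin{pmatrix}1&-1&&\\-1&2&\ddots&\\&\ddots&\ddots&-1\\&&-1&2\end{pmatrix},\qquad \lambda_j=2-2\cos\theta_j,\quad\theta_j=\frac{2j-1}{2n+1}\pi\quad(1\le j\le n). \tag{3.1}
$$

Indeed, $x_r=\cos((r-\frac12)\theta_j)$ satisfies $-x_{r-1}+2x_r-x_{r+1}=\lambda_jx_r$ with $x_0=x_1\neq0$ and $x_{n+1}=0$.

The case $h=n+\frac12$ of the following lemma has these eigenvalues. The case $h=n+1$ has those of the model problem.

**Lemma 3.1.** *Let $h\in\{n+\frac12,\,n+1\}$, and let $\lambda_j=2-2\cos\theta_j$ with $\theta_j=\pi-(n+1-j)\pi/h$ for $1\le j\le n$. Then*

$$
M_k=n+1-h+\frac1\sigma,\qquad\text{where}\quad\sigma=\frac{k+1}{h-k-1}+\frac{k}{h-k}. \tag{3.2}
$$

*Proof.* Let $Z$ be the set of solutions of $(-z)^{2h}=1$. It consists of the $2n$ points $e^{\pm\mathrm i\theta_j}$, the point $-1$, and, only when $h=n+1$, the point $1$. Since $\sum_{z\in Z}z^m=0$ for $0<|m|<2h$, we have Parseval's identity

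$$
\sum_{z\in Z}\Big|\sum_{|\ell|\le n}c_\ell z^\ell\Big|^2=2h\sum_{|\ell|\le n}|c_\ell|^2. \tag{3.3}
$$

For $p\in\mathcal P_k$, write

$$
f(z)=p(2-z-z^{-1})=\sum_{|\ell|\le k}c_\ell z^\ell,\qquad\text{so that}\quad f(e^{\pm\mathrm i\theta_j})=p(\lambda_j).
$$

The sequences that arise are exactly those with $c_{-\ell}=c_\ell$ and $\sum c_\ell=1$, because each $z^\ell+z^{-\ell}$ is a polynomial of degree $|\ell|$ in $z+z^{-1}$.

Split the indices by parity into $E=\{-k,-k+2,\dots,k\}$, with $k+1$ elements, and the remaining set $O$, with $k$ elements. Put $\alpha=\sum_Ec_\ell$ and $\beta=\sum_Oc_\ell$. Then

$$
f(1)=\alpha+\beta=1,\qquad|f(-1)|^2=|\alpha-\beta|^2=2|\alpha|^2+2|\beta|^2-1 .
$$

The point $1$ occurs $2h-2n-1$ times in $Z$, so (3.3) reads

$$
2\sum_{j=1}^n|p(\lambda_j)|^2+\big(2|\alpha|^2+2|\beta|^2-1\big)+(2h-2n-1)=2h\sum_\ell|c_\ell|^2 .
$$

Set $\mu_\ell=h-k-1$ on $E$ and $\mu_\ell=h-k$ on $O$. These numbers are positive, and $\sum_\ell1/\mu_\ell=\sigma$. Now

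$$
\sum_{j=1}^n|p(\lambda_j)|^2-(n+1-h)\;=\;h\sum_\ell|c_\ell|^2-|\alpha|^2-|\beta|^2\;\ge\;\sum_\ell\mu_\ell|c_\ell|^2\;\ge\;\frac1\sigma .
$$

Both inequalities are Cauchy–Schwarz. The first uses $|\alpha|^2\le(k+1)\sum_E|c_\ell|^2$ and $|\beta|^2\le k\sum_O|c_\ell|^2$. The second is $1=|\sum c_\ell|^2\le\sigma\sum\mu_\ell|c_\ell|^2$.

The sequence $c_\ell=1/(\sigma\mu_\ell)$ is symmetric and has sum $1$. It makes the first inequality an equality because it is constant on $E$ and on $O$, and the second because it is proportional to $1/\mu_\ell$. ∎

**Theorem 3.1.** *For the eigenvalues (3.1) of Frank's matrix and $0\le k\le n-1$,*

$$
M_k=\frac{(2n+1)(n-k)}{2(2k+1)(n-k)+1},\qquad \frac{n-k}{2k+1}\le\frac{n}{2k+1}\le M_k\le\frac{2n+1}{2(2k+1)}. \tag{3.4}
$$

*Proof.* Take $h=n+\frac12$ in Lemma 3.1. With $m=2k+1$ and $d=n-k$, we have $m+2d=2n+1$ and $\sigma=(md+\frac12)/(d^2-\frac14)$. Hence

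$$
M_k=\frac12+\frac{4d^2-1}{4md+2}=\frac{(2n+1)d}{2md+1}=\frac{2n+1}{2m}\cdot\frac{2md}{2md+1}.
$$

Since $md-n=k(2n-2k-1)\ge0$, the last factor lies between $2n/(2n+1)$ and $1$. ∎

Dividing by $n$ and taking square roots gives (3.11) and (3.12) of [2]. The intermediate lower bound in (3.4) is stronger than the one stated there. By (2.2), when the $|g_j|$ are equal,

$$
1\le(2k+1)\rho_k^2\le1+\frac1{2n}\qquad(0\le k\le n-1).
$$

Theorem 2.2 gives the corresponding bounds for other right-hand sides.

## 4 The model problem

The model matrix is $A=\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{n\times n}$. Its eigenvectors are $(\sin r\theta_j)_{r=1}^n$, with eigenvalues

$$
\lambda_j=2-2\cos\theta_j,\qquad\theta_j=\frac{j\pi}{n+1}\quad(1\le j\le n). \tag{4.1}
$$

**Theorem 4.1.** *For the eigenvalues (4.1) and $0\le k\le n-1$,*

$$
\frac1{M_k}=\frac{k+1}{n-k}+\frac{k}{n-k+1}=\frac{2k+1}{n+1}+\frac1{n+1}\left(\frac{(k+1)^2}{n-k}+\frac{k^2}{n-k+1}\right), \tag{4.2}
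$$

$$
\frac{n-k}{2k+1}\le M_k<\frac{n-k+1}{2k+1}\le\frac{n+1}{2k+1}. \tag{4.3}
$$

*Proof.* The first equality is Lemma 3.1 with $h=n+1$. For the second, note that $r/s=(r+r^2/s)/(n+1)$ whenever $r+s=n+1$, and apply this to both fractions. To get (4.3), replace both denominators in the first expression by $n-k$, and then by $n-k+1$. ∎

**Remark 4.1.** Formula (4.2) is (4.13) of [2], and (4.3) contains the upper bound in (4.12) there. The lower bound printed in (4.12) amounts to $M_k\ge(n-2\lfloor k/2\rfloor)/(2k+1)$. For even $k$, this is our lower bound. For odd $k$ it is false, by the strict inequality in (4.3). For example, $n=2$ and $k=1$ give $M_1=\min_c\{|1+c|^2+|1+3c|^2\}=2/5$, while the printed bound is $2/3$. Replacing $2\lfloor k/2\rfloor$ by $k$ repairs the statement.

Li's remaining theorem concerns the weights $\sin^2\theta_j$ for the model problem. It also follows from (3.3), and the proof covers Frank's matrix at no extra cost.

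**Theorem 4.2.** *Let $h$, $\theta_j$, and $\lambda_j$ be as in Lemma 3.1, and let $w_j=\sin^2\theta_j$. Then $\sum_jw_j=h/2$ and, for $0\le k\le n-1$,*

$$
\frac{M_k(w)}{h/2}=\frac6{(k+1)(k+2)(2k+3)}.
$$

*Proof.* For $p\in\mathcal P_k$, write

$$
F(z)=(z-z^{-1})\,p(2-z-z^{-1})=\sum_{|\ell|\le k+1}s_\ell z^\ell .
$$

Each $z^\ell-z^{-\ell}$ is $z-z^{-1}$ times a symmetric Laurent polynomial. So the sequences that arise are exactly those with $s_{-\ell}=-s_\ell$ and $\sum\ell s_\ell=F'(1)=2$. Since $F(\pm1)=0$ and $|F(e^{\pm\mathrm i\theta_j})|^2=4w_j|p(\lambda_j)|^2$, identity (3.3) and the Cauchy–Schwarz inequality give

$$
\sum_{j=1}^nw_j|p(\lambda_j)|^2=\frac h4\sum_\ell|s_\ell|^2\ge\frac{h}{\sum_{|\ell|\le k+1}\ell^2}=\frac{3h}{(k+1)(k+2)(2k+3)}.
$$

Equality holds when $s_\ell$ is proportional to $\ell$. The case $k=0$ gives $\sum_jw_j=h/2$. ∎

## 5 Concluding Remarks

Frank's example and the model problem are the odd and even cases of one least squares problem on a regular polygon, and (3.2) solves both. The proof also exhibits an optimal residual polynomial. At $z=e^{\mathrm i\theta}$, the sums $\sum_Ez^\ell$ and $\sum_Oz^\ell$ are the Chebyshev polynomials of the second kind $U_k(\cos\theta)$ and $U_{k-1}(\cos\theta)$, where $U_{-1}=0$. Thus, for equal $|g_j|$ and $k<n$, the minimum is attained by

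$$
p(\lambda)=\frac1\sigma\left(\frac{U_k(1-\lambda/2)}{h-k-1}+\frac{U_{k-1}(1-\lambda/2)}{h-k}\right).
$$

## References

[1] W. L. Frank, *Solution of linear systems by Richardson's method*, J. ACM, 7 (1960), pp. 274–286.

[2] R.-C. Li, *A note on hard cases for conjugate gradient method*, Technical Report 06-01, Department of Mathematics, University of Kentucky, February 2005, revised October 2005.

[3] J. Liesen and P. Tichý, *On the worst-case convergence of MR and CG for symmetric positive definite tridiagonal Toeplitz matrices*, Electron. Trans. Numer. Anal., 20 (2005), pp. 180–197.

[4] G. Meinardus, *Über eine Verallgemeinerung einer Ungleichung von L. V. Kantorowitsch*, Numer. Math., 5 (1963), pp. 14–23.

[5] A. E. Naiman, I. M. Babuška, and H. C. Elman, *A note on conjugate gradient convergence*, Numer. Math., 76 (1997), pp. 209–230.

[6] G. Strang, *The discrete cosine transform*, SIAM Rev., 41 (1999), pp. 135–147.

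[7] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, Providence, 1975.

[8] A. Zhedanov, *Classical Sturmian sequences*, arXiv:1904.03789, 2019.

[9] A. Zhedanov, *Para-orthogonal polynomials on the unit circle generated by Kronecker polynomials*, arXiv:2107.11430, 2021.
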